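# Exponential Lower Bounds for Policy Trees in Consumption–Saving Problems with a Safety Net and Discrete Income Risk

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the deterministic $T$-period consumption–saving model with a consumption floor, the optimal policy has at most $T$ segments, and Liu and Iskhakov (2026) compute all of them. This paper shows that discrete income risk can make such a representation exponentially large. We assume CRRA utility, a gross return $R>1$, and nonnegative i.i.d. income with $J\ge2$ values, the lowest of which is below the floor. For *every* such specification there is a threshold $\bar\beta>1/R$ such that the number of jumps in consumption grows exponentially in $T$ at every discount factor $\beta<\bar\beta$ other than $1/R$. For $1/R<\beta<\bar\beta$, exponentially many jumps lie in a fixed bounded interval of wealth. The number of jumps is $O(J^T)$, and sufficiently impatient agents attain this order. For a patient agent whose normal income exceeds the floor and who faces a sufficiently rare income loss, an explicit inequality separates exponential from at most linear growth.

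**Keywords:** dynamic programming, consumption floor, income risk, policy tree, lower bounds

**JEL codes:** C61, C63, D15, E21

## 1 Introduction

Since Hubbard, Skinner and Zeldes (1995), a guaranteed minimum level of resources has been a standard way to represent social insurance in life-cycle models. The guarantee makes the household's problem non-convex. Consumption drops at the wealth level where the household stops planning to claim a transfer, and this drop reappears at earlier ages. Iskhakov et al. (2017) describe the same propagation for discrete–continuous choice.

Liu and Iskhakov (2026) turn the propagation into an exact solution method. Their policy-tree descendant (PTD) algorithm lists every segment of the deterministic policy, and in the consumption floor model there are at most $T$ of them. They regard the deterministic case as the hardest one for the accumulation of discontinuities, and they treat income risk by approximation. This leaves open whether an exact list of segments remains manageable under risk. The question is most relevant when income takes finitely many values, as it does whenever expectations are computed by quadrature.

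The answer does not follow from counting income histories. Each future jump creates up to $J$ kinks in the expected continuation value, but optimal saving skips an interval around every kink. All kinks in one skipped interval produce a single jump today. Different histories may also lead to the same kink, and a jump below the floor has no descendants. Indeed, Theorem 4 includes models with exponentially many histories and only $O(T)$ jumps.

This paper proves that exponential growth is nevertheless widespread. We take CRRA utility, $R>1$, and nonnegative i.i.d. income with $J\ge2$ values, the lowest below the floor. All parameters are stationary and stay fixed as $T$ grows.

1. The number of jumps is $O(J^T)$. With two income values, our upper bound is attained exactly at every horizon (Theorem 1).
2. If $\beta R<1$, growth is exponential for every such income distribution, however small the risk. With enough impatience the number of jumps is $\Theta(J^T)$ (Theorem 2).
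3. If $\beta R$ is slightly above one, growth is again exponential for every such distribution. The jumps fill a fixed interval with exponentially small spacing (Theorem 3).
4. If $1<\beta R<R^\gamma$, where $\gamma$ is risk aversion, and income only rarely falls from a value above the floor to one below it, an explicit inequality separates exponential from at most linear growth (Theorem 4).

We do not determine the growth rate at $\beta R=1$.

Several earlier results are related. Iskhakov et al. (2017) show that continuous shocks can smooth kinks, and they observe numerically that coarse quadrature introduces additional discontinuities. That an optimizer never chooses an upward kink is the principle developed by Clausen and Strub (2020). Christensen and Fischer (2019) find dense non-differentiability in optimal stopping of a discrete random walk, where the state is uncontrolled and cannot skip kinks. Berger (2025) constructs switched linear systems with densely non-differentiable values, and Cordiano, He and De Schutter (2026) show that an infinite-horizon piecewise-affine control problem can have infinitely many pieces. Halman et al. (2009) prove hardness for stochastic inventory control using date-dependent demand. We know of no earlier exponential lower bound for the stationary consumption floor model.

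Section 2 states the model. Section 3 describes the policy tree under risk and bounds its size from above. Section 4 gives the lower bounds, and Section 5 concludes. Proofs are in Appendix A, and Appendix B contains the extremal example.

## 2 Life-Cycle Model with Consumption Floor and Discrete Income Risk

An agent with cash on hand $x>0$ consumes $c\in(0,x]$ and carries $b=R(x-c)$ into the next period. She then draws income $y$, and her cash on hand becomes $\max\{b+y,m\}$, where $m>0$ is the floor.

**Assumption 1.**

(i) Marginal utility is $u'(c)=c^{-\gamma}$ with $\gamma>0$.

(ii) Income is i.i.d. and takes the values $0\le y_1<\dots<y_J$ with probabilities $p_j>0$, where $J\ge2$ and $y_1<m$.

(iii) $R>1$, $0<\beta<1$, and $g:=(\beta R)^{1/\gamma}<R$.

Assumption 1 is maintained throughout. The condition $g<R$ is automatic if $\gamma\ge1$ or $\beta R\le1$. We write $\mu$ for mean income, $D=y_J-y_1$, and $d=\min_j(y_{j+1}-y_j)$.

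We index functions by the number $n$ of periods remaining. Thus $v_1=u$, and for $n\ge2$

$$v_n(x)=\max_{0\le b<Rx}\{u(x-b/R)+W_n(b)\},\qquad W_n(b)=\beta\sum_jp_j\,v_{n-1}(\max\{b+y_j,m\}).\tag{1}$$

Let $b_n(x)$ be the largest maximizer, with $b_1=0$, and let $c_n(x)=x-b_n(x)/R$. The initial policy of the $T$-period problem is $c_T$. Let $\mathcal D_n$ be the set of discontinuities, or *jumps*, of $c_n$, and let $N_n=|\mathcal D_n|$. Any representation of $c_T$ by continuous segments, affine or not, has at least $N_T+1$ segments.

**Example 1 (quadrature).** Income is a Gauss–Hermite discretization of a lognormal variable, with the lowest node below the floor. The endogenous grid benchmark in Liu and Iskhakov (2026, Section 4.4.1) solves this problem with $J=5$.

**Example 2 (rare income loss).** Here $J=2$ and $y_1<m<y_2$. The low income occurs with a small probability $p=p_1$.

We use the constants

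$$\kappa_n=\Big(\sum_{t=0}^{n-1}(g/R)^t\Big)^{-1},\qquad \kappa=1-g/R,\qquad G_n=R(1-\kappa_n).$$

They satisfy $\kappa_n\downarrow\kappa$ and $G_n\uparrow g$. For $n\ge2$,

$$\kappa_{n-1}G_n=g\kappa_n,\qquad g+R\kappa_{n-1}=Rg/G_n.\tag{2}$$

## 3 The Policy Tree under Income Risk

### 3.1 Constructing the tree

For $n\ge2$, define the set of *kinks*

$$\mathcal K_n=\big\{z-y_j:\ z\in\{m\}\cup(\mathcal D_{n-1}\cap(m,\infty)),\ 1\le j\le J,\ z>y_j\big\}.$$

The first lemma collects standard properties. Its first part adapts Theorem 3 and Lemma 3 of Liu and Iskhakov (2026).

**Lemma 1 (Euler equation).** *Let $n\ge2$.*

*(i) The function $b_n$ is nondecreasing and right-continuous, and $b_n(x-)$ is the smallest maximizer in (1). The function $v_n$ is locally Lipschitz, with $v_n'(x\pm)=u'(c_n(x\pm))$.*

*(ii) No maximizer belongs to $\mathcal K_n$. Every maximizer $b$, with $c=x-b/R$, satisfies*

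$$u'(c)\ge\beta R\sum_jp_j\mathbf 1\{b+y_j>m\}\,u'(c_{n-1}(b+y_j)),\quad\text{with equality if }b>0.\tag{3}$$

*(iii) $c_n(x)\ge\kappa x$.*

*(iv) $b_n(x)\to\infty$ as $x\to\infty$, uniformly in $n$ and in $\beta$ bounded away from zero.*

When $b+y_1>m$, the Euler equation can be written as

$$gc=M\big(c_{n-1}(b+y_1),\dots,c_{n-1}(b+y_J)\big),\qquad M(\mathbf a)=\Big(\sum_jp_ja_j^{-\gamma}\Big)^{-1/\gamma}.\tag{4}$$

The power mean $M$ is increasing, concave and homogeneous of degree one. Hence

$$M(\mathbf a')-M(\mathbf a)\le\sum_jw_j(a_j'-a_j),\qquad w_j=p_j\big(M(\mathbf a)/a_j\big)^{1+\gamma},\tag{5}$$

$$M(\mathbf a+t\mathbf 1)\ge M(\mathbf a)+t\qquad(t\ge0).\tag{6}$$

For $k>0$, let $\psi_n(k)=\inf\{x:b_n(x)\ge k\}$ be the wealth at which saving reaches $k$. It is finite, nondecreasing in $k$, and at least $k/R$.

**Lemma 2 (descendants).** *For $n\ge2$ the set $\mathcal D_n$ is finite and equals $\psi_n(\mathcal K_n)$. If $k\in\mathcal K_n$ and $b_n(x)\le k\le b_n(x')$, then $\psi_n(k)\in(x,x']$. Consumption is nondecreasing on every interval without jumps.*

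We call $\psi_n(z-y_j)$ the *type-$j$ child* of $z$. A jump $\xi$ skips the interval $(b_n(\xi-),b_n(\xi))$, which we call its *gap*. Two kinks have the same child exactly when they lie in the same gap.

### 3.2 The largest possible tree

Let $J_0$ be the number of income values below the floor.

**Theorem 1.** *Under Assumption 1,*

$$N_T\le J_0\,\frac{J^{T-1}-1}{J-1}.$$

*There is a specification with $J=2$ and $J_0=1$ in which equality holds for every $T$, so that $c_T$ has exactly $2^{T-1}$ maximal intervals of continuity.*

*Proof.* Lemma 2 gives $N_n\le|\mathcal K_n|\le JN_{n-1}+J_0$, and $N_1=0$. Appendix B gives the example. ∎

## 4 Exponential Lower Bounds

### 4.1 The policy at high wealth

Two facts underlie Theorems 2 and 3. Jumps reach high levels of wealth, and at those levels the policy is nearly affine. Put

$$\omega=M\big((m+\kappa(y_j-y_1))_{j=1}^J\big)-m>0.$$

**Lemma 3 (largest jump).** *Let $Z_n=\max\mathcal D_n$ for $n\ge2$. If $g\le1$, then $Z_n\to\infty$. If $0<(g-1)m<\omega$, then $\liminf_nZ_n\ge\omega/(g-1)$.*

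Let $h_n=\mu\sum_{t=1}^{n-1}R^{-t}$, and define the deviation from the perfect-foresight rule by $e_n(x)=\kappa_n(x+h_n)-c_n(x)$. Since $Rh_n=\mu+h_{n-1}$,

$$b_n(x)=G_nx-R\kappa_nh_n+Re_n(x)=G_n(x+h_n)-\mu-h_{n-1}+Re_n(x).\tag{7}$$

**Lemma 4 (near linearity).** *Choose $\alpha\in(0,1]$ with $Rg^\alpha>1$. There are constants $X,K>0$ such that for all $n\ge2$ and $x'>x\ge X$:*

*(i) $b_n(x)>m$ and $|e_n(x)|\le Kx^{-\alpha}$;*

*(ii) the weights in (5), evaluated at $a_j=c_{n-1}(b_n(x)+y_j)$, satisfy $w_j\ge p_j/2$ and $\sum_jw_j\le2$;*

*(iii) if $g\ge1$, then $b_n(x')-b_n(x)\ge(G_n-RK/x^2)(x'-x)$.*

*If $\beta_0>1/R$ satisfies Assumption 1, the same $X$ and $K$ can be used, with $\alpha=1$, for all $\beta\in[1/R,\beta_0]$.*

Asymptotic linearity is known for concave saving problems (Ma and Toda, 2022). Here we need bounds that are uniform in the horizon and that hold across jumps.

### 4.2 Impatient agents

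An impatient agent runs down large wealth at rate roughly $g$. Going backward in time, distances between jumps therefore grow by a factor of about $1/g$. Once jumps are far enough apart, their children cannot merge.

**Theorem 2.** *Under Assumption 1, let $\beta R<1$, and let $q$ be the least positive integer with $g^q<d/(D+d)$. There is $C>0$ such that*

$$N_T\ge C\,J^{T/q}\qquad\text{for all }T\ge2.$$

*In particular, $N_T=\Theta(J^T)$ if $g<d/(D+d)$.*

For equally spaced incomes the last condition is $g<1/J$. The exponent depends on the income values only through $D/d$, so scaling down the risk does not reduce it.

### 4.3 Slightly patient agents

The jumps constructed for Theorem 2 move to ever higher wealth as $T$ grows. When $\beta R$ is slightly above one, restricting the range of wealth does not help.

**Theorem 3.** *Fix $R$, $\gamma$, $m$ and an income distribution as in Assumption 1. There are $\bar\beta\in(1/R,1)$ and $A>0$ with the following property. For $1/R<\beta<\bar\beta$, put*

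$$\varepsilon=g-1,\qquad\lambda=1+\frac\varepsilon2,\qquad\rho=\frac{\min_jp_j}{6R},\qquad\Omega=\Big[\frac A{\sqrt\varepsilon},\ \frac{\mu-y_1}{2\varepsilon}\Big].$$

*Then $\Omega$ has positive length, and there are $C_1,C_2>0$ such that, for all large $T$, every closed subinterval of $\Omega$ of length $C_1\lambda^{-T}$ contains a jump at which $c_T$ falls by at least $C_2\rho^T$.*

On $\Omega$, optimal saving stretches distances by at least $\lambda$. A low income moves wealth down and a high income moves it up. Any short interval can therefore be kept inside $\Omega$ along some income history until its image is long enough to contain a jump.

**Corollary 3.1 (finite precision).** *In the setting of Theorem 3 and for large $T$, any function whose uniform distance from $c_T$ on $\Omega$ is less than $C_2\rho^T/2$ has at least a constant multiple of $\lambda^T$ discontinuities.*

*Proof.* Such a function is discontinuous at every interior point of $\Omega$ where $c_T$ falls by at least $C_2\rho^T$. ∎

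Thus the number of continuous segments needed for uniform approximation is not polynomial in the horizon and the number of digits. Theorems 2 and 3 both apply to Example 1, with any number $J\ge2$ of nodes.

### 4.4 Rare income losses: a sharp threshold

Exponential growth does not hold at every degree of patience. In Example 2 we can locate the boundary. For $1<g<R$, define

$$H=\frac{(R-g)y_2}{R-1},\qquad x^\circ=y_2+\max\{0,gm-H\},\qquad x^*=\frac{y_2-y_1}{g-1}-\frac{y_2}{R-1}.$$

When losses are rare and the horizon is long, the agent carries forward about $\max\{0,gx-H\}$. So $x^\circ$ is her wealth after one normal period that begins at the floor. The level $x^*$ solves $gx-H+y_1=x$, and above it wealth grows even during a run of losses.

**Theorem 4.** *Under Assumption 1, let $J=2$, $y_1<m<y_2$ and $\beta R>1$. Fix all parameters except $p=p_1$. For every sufficiently small $p>0$:*

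*(i) if $x^\circ<x^*$, there are a bounded interval $I$ and constants $C>0$ and $\lambda>1$ such that $c_T$ has at least $C\lambda^T$ jumps in $I$ for all large $T$;*

*(ii) if $x^\circ>x^*$, then $N_T\le2T+O(1)$.*

Apart from the case of equality, growth is exponential exactly when one normal period fails to lift an agent from the floor to safety.

For illustration, take the values $\beta=0.98$, $R=1.1$, $\gamma=1$ and $m=3$ used by Liu and Iskhakov, and let $y_1=1$. The boundary is $y_2\approx7.87$. With sufficiently rare losses, a normal income of $7.5$ gives at most linear growth, while a normal income of $8$ gives exponential growth.

## 5 Conclusion

The short policy tree of the deterministic safety-net model does not survive discrete income risk. Under Assumption 1, the number of segments is exponential in the horizon whenever $\beta R<1$ or $\beta R$ is slightly above one, and its largest possible order is $J^T$. No extension of PTD that lists all segments can therefore run in time polynomial in $T$ on these models.

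These bounds concern the whole policy function. They do not restrict methods that evaluate the policy at one state, and because the jumps can be very small, they do not imply large welfare losses from approximation. The proofs also rely on income being discrete. The growth rate at $\beta R=1$ remains open, as does the boundary of the exponential regime for general income distributions.

## Appendix A Mathematical Proofs

**Proof of Lemma 1.** We use induction on $n$, starting from $v_1=u$ and $c_1(x)=x$.

(i) The function $W_n$ is locally Lipschitz on $[0,\infty)$ and $u'(0+)=\infty$. Hence maximizers exist, their consumption is locally bounded away from zero, and the maximizer correspondence has a closed graph. Since $u(x-b/R)$ has strictly increasing differences in $(x,b)$, any maximizers $b$ at $x$ and $b'$ at $x'>x$ satisfy $b\le b'$. These facts give the claims about $b_n$.

For nearby $x$ and $x'$, optimality gives

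$$u(c_n(x)+x'-x)-u(c_n(x))\le v_n(x')-v_n(x)\le u(c_n(x'))-u(c_n(x')-x'+x).$$

This yields the Lipschitz property and the right derivative. Exchanging the roles of the fixed and moving points, and using the maximizer $b_n(x-)$ at the fixed point, yields the left derivative.

(ii) By (i) at $n-1$, the policy $c_{n-1}$ jumps only downward. Every summand of $W_n$ therefore has left derivative at most its right derivative. For $b>0$, it follows that $W_n'(b-)<W_n'(b+)$ exactly when $b\in\mathcal K_n$.

A maximizer satisfies $u'(c)\ge RW_n'(b+)$. If $b>0$, it also satisfies $u'(c)\le RW_n'(b-)$. This excludes $\mathcal K_n$ and gives (3).

(iii) If $b=0$, then $c=x$. Otherwise (3) and the induction hypothesis give $gc\ge\kappa b=\kappa R(x-c)$. Now use $g+\kappa R=R$.

(iv) Suppose $b\le k$, and consider $b'=k+2m$ instead. Since $v_{n-1}'\ge u'$, the continuation value rises by at least $\beta p_1[u(k+2m+y_1)-u(k+m+y_1)]$. Current utility falls by at most $(b'/R)u'(x-b'/R)$, which tends to zero as $x\to\infty$. ∎

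**Proof of Lemma 2.** We use induction, noting that $c_1$ is continuous and increasing. The set $\mathcal K_n$ is finite by the induction hypothesis.

Let $k\in\mathcal K_n$ and $\xi=\psi_n(k)$. Then $b_n(\xi-)\le k\le b_n(\xi)$. Both inequalities are strict by Lemma 1(ii), so $\xi\in\mathcal D_n$. If $b_n(x)\le k\le b_n(x')$, the same strictness gives $x<\xi\le x'$.

On an interval without kinks, each summand of $W_n$ is constant or has a continuous nonincreasing derivative. The objective in (1) is strictly concave there. Two distinct maximizers must therefore enclose a kink, and so $\mathcal D_n\subset\psi_n(\mathcal K_n)$.

Finally, let $[x,x']$ contain no jump, and put $b=b_n(x)$ and $b'=b_n(x')$. If $b=b'$, consumption rises. Otherwise $W_n$ is concave on $[b,b']$, and

$$u'(c_n(x'))=RW_n'(b')\le RW_n'(b+)\le u'(c_n(x)).\qquad∎$$

**Proof of Lemma 3.** Put $Z_1=\ell_1=m$ and $\ell_n=(\ell_{n-1}+\omega)/g$. In both cases of the lemma, $\ell_n>m$ for $n\ge2$. We claim that

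$$c_n(Z_n)\ge\ell_n,\qquad c_n(x')-c_n(x)\ge\kappa(x'-x)\quad\text{for }x'\ge x\ge Z_n.$$

This holds at $n=1$. If it holds at $n-1$, the largest kink in $\mathcal K_n$ is $Z_{n-1}-y_1$, so $Z_n=\psi_n(Z_{n-1}-y_1)$. For $x\ge Z_n$ we have $b_n(x)+y_1>Z_{n-1}\ge m$, and (4) applies. By (6),

$$gc_n(Z_n)\ge M\big((\ell_{n-1}+\kappa(y_j-y_1))_j\big)\ge\ell_{n-1}+\omega.$$

Write $\Delta$ for the change between $x$ and $x'$. Again by (6), $g\Delta c\ge\kappa\Delta b=\kappa R(\Delta x-\Delta c)$, so $\Delta c\ge\kappa\Delta x$. This proves the claim, and the lemma follows from $Z_n\ge c_n(Z_n)\ge\ell_n$. ∎

**Proof of Lemma 4.** All constants below are independent of $n$. They are also uniform over $\beta\in[1/R,\beta_0]$, where $\kappa$ and $G_2$ are bounded away from zero.

By Lemma 1(iv), choose $X_0$ such that $b_n(x)>m$ for $x\ge X_0$. For such $x$, write $c=c_n(x)$, $z_j=b_n(x)+y_j$ and $a_j=c_{n-1}(z_j)$. Equations (2) and (7) give

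$$a_j-gc=\frac{Rg}{G_n}e_n(x)+\kappa_{n-1}(y_j-\mu)-e_{n-1}(z_j).\tag{A.1}$$

*Boundedness.* By (4), $\min_ja_j\le gc\le\max_ja_j$. Hence $R|e_n(x)|\le D+\sup|e_{n-1}|$ for $x\ge X_0$. For $x<X_0$ we have $|e_n(x)|\le X_0+\mu/(R-1)$. Since $e_1=0$ and $R>1$, the functions $e_n$ are uniformly bounded.

*Weights.* It follows that $z_j=G_nx+O(1)$. Since $c\ge\kappa x$, it also follows that $a_j=gc(1+t_j)$ with $t_j=O(1/x)$. Equation (4) reads $\sum_jp_j(1+t_j)^{-\gamma}=1$, so Taylor expansion gives $\sum_jp_jt_j=O(x^{-2})$. Consequently,

$$\sum_jp_ja_j-gc=O(1/x),\qquad w_j=p_j+O(1/x),\qquad\sum_jw_j=1+O(x^{-2}).\tag{A.2}$$

This proves (ii) for large $X$.

*Decay.* Choose $\vartheta<1$ with $R(\vartheta g)^\alpha>1$ and $R\vartheta^2>1$. Enlarge $X\ge1$ so that $z_j\ge\vartheta G_nx$ for $x\ge X$. We prove by induction that $|e_n(x)|\le Kx^{-\alpha}$ for all $x>0$.

For $x<X$, this follows from boundedness if $K$ is large. For $x\ge X$, average (A.1) over $j$ and use (A.2) and $G_n\le g$:

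$$|e_n(x)|\le\frac{G_n}{Rg}K(\vartheta G_nx)^{-\alpha}+\frac Cx\le\Big(\frac K{R(\vartheta g)^\alpha}+C\Big)x^{-\alpha}.$$

Here $C$ does not depend on $K$, so a large $K$ closes the induction.

*Slope.* Let $g\ge1$. We prove by induction that $\Delta c\le(\kappa_n+K/x^2)\Delta x$ for all $0<x<x'$, which gives (iii). Monotone saving implies $\Delta c\le\Delta x$. This settles $n=1$, and it settles $x<X$ if $K\ge X^2$.

For $x\ge X$, put $s=\min\{1,\kappa_{n-1}+K/(\vartheta G_nx)^2\}$. By (4), (5) and (A.2),

$$g\Delta c\le(s+C/x^2)\,\Delta b=(s+C/x^2)\,R(\Delta x-\Delta c).$$

Thus $\Delta c\le F(s+C/x^2)\Delta x$, where $F(s)=Rs/(g+Rs)$. The function $F$ is increasing and concave, with $F(\kappa_{n-1})=\kappa_n$ and $F'(\kappa_{n-1})=G_n^2/(Rg)<1$. Therefore

$$\frac{\Delta c}{\Delta x}\le\kappa_n+\Big(\frac K{Rg\vartheta^2}+C\Big)x^{-2}.$$

A large $K$ again closes the induction. ∎

**Proof of Theorem 2.** Let $\xi=\psi_n(k)$. Since $b_n(\xi-)\le k\le b_n(\xi)$ and $\xi\ge k/R$, equation (7) and Lemma 4(i) give

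$$\psi_n(k)=\frac{k+R\kappa_nh_n}{G_n}+O(k^{-\alpha})\qquad(k\to\infty),$$

uniformly in $n$. Choose $\Lambda\in(1,1/g)$ with $\Lambda^qd\ge D+d$. Because $G_n\le g$, there is $Z>\max\{m,y_J\}$ such that, for all $n\ge2$ and all $j$,

$$\psi_n(z-y_j)\ge z\quad\text{if }z\ge Z,$$

$$\psi_n(k')-\psi_n(k)\ge\Lambda(k'-k)\quad\text{if }k\ge Z-y_J\text{ and }k'-k\ge d.$$

Suppose that $E\subset\mathcal D_n\cap[Z,\infty)$ has pairwise distances at least $D+d$. The $J|E|$ kinks $z-y_j$, with $z\in E$, have pairwise distances at least $d$. Their children lie in $[Z,\infty)$ and have pairwise distances at least $\Lambda d$.

Now take type-1 children $q-1$ more times. The points remain distinct at each step. At the end we have $J|E|$ points of $\mathcal D_{n+q}\cap[Z,\infty)$, with pairwise distances at least $\Lambda^qd\ge D+d$.

By Lemma 3, the construction can start from one jump at some horizon $n_0$. Hence $N_T\ge J^{\lfloor(T-n_0)/q\rfloor}$ for $T\ge n_0$. Also $N_T\ge1$ for every $T\ge2$, because $m-y_1\in\mathcal K_T$. The last assertion follows from Theorem 1. ∎

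**Proof of Theorem 3.** Fix $\beta_0$, $X$ and $K$ as in Lemma 4, with $\alpha=1$. Put $A=2\sqrt{RK}$ and $\eta=\frac14\min\{\mu-y_1,y_J-\mu\}$, and write $\Omega=[x_-,x_+]$.

The constant $\omega$ is bounded away from zero for $\beta\le\beta_0$. We can therefore choose $\bar\beta\in(1/R,\beta_0]$ such that $1/R<\beta<\bar\beta$ implies

$$x_->X,\quad x_+-x_-\ge4D,\quad\frac{RK}{x_-}\le\frac\eta2,\quad\frac{\varepsilon\mu}{R-1}\le\frac\eta4,\quad\frac\omega\varepsilon>\max\{m,x_-\}.$$

Fix such a $\beta$. Using Lemma 3, choose $n_0\ge2$ so that for $n\ge n_0$ we have $G_n\ge1+3\varepsilon/4$, $h_n-h_{n-1}\le\eta/4$ and $Z_n\ge x_-$. By (7),

$$b_n(x)+y_j-x=(G_n-1)(x+h_n)+(h_n-h_{n-1})+Re_n(x)+y_j-\mu.$$

Together with Lemma 4, this gives, for $n\ge n_0$,

$$b_n(x)+y_1\le x-\eta\quad(x\in\Omega),\qquad b_n(x)+y_J\ge x+\eta\quad(x\ge x_-),\tag{A.3}$$

$$b_n(x')-b_n(x)\ge\lambda(x'-x)\quad(x'>x\ge x_-).\tag{A.4}$$

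*Long intervals.* Let $n>n_0$, and suppose that $c_n$ has no jump in $[x,x']$, where $x\in\Omega$ and $x'-x\ge D$. By Lemma 2, $c_{n-1}$ has no jump in $[b_n(x)+y_j,\,b_n(x')+y_j]$ for any $j$. The intervals for $j=1$ and $j=J$ overlap by (A.4). Their union contains $[x-\eta,x'+\eta]$ by (A.3).

The argument can be repeated with $[\max\{x_-,x-\eta\},x'+\eta]$. Choose $n_1$ with $(n_1-n_0)\eta>\max\{x_+,Z_{n_0}\}$. Starting at $n_1$, we would conclude that $c_{n_0}$ has no jump in $[x_-,Z_{n_0}]$, which is false. So every closed subinterval of $\Omega$ of length $D$ contains a jump of $c_{n_1}$. Let $\delta_0>0$ be the smallest size of a jump of $c_{n_1}$.

*Short intervals.* We show by induction on $i$ that every closed subinterval of $\Omega$ of length $D\lambda^{-i}$ contains a jump of $c_{n_1+i}$ of size at least $\delta_0\rho^i$. The case $i=0$ has just been proved.

Let $i\ge1$ and $n=n_1+i$, and let $[x,x']$ be such a subinterval. Take $j=J$ if $x$ is in the lower half of $\Omega$, and $j=1$ otherwise. Consider the closed interval of length $D\lambda^{1-i}$ with left endpoint $b_n(x)+y_j$. By (A.4), its right endpoint is at most $b_n(x')+y_j$. By (A.3), its left endpoint is within $D$ of $x$. These facts, (A.3) and $x_+-x_-\ge4D$ place the interval inside $\Omega$.

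It therefore contains a jump $z$ of $c_{n-1}$ of size $\delta\ge\delta_0\rho^{i-1}$. By Lemma 2, $\xi=\psi_n(z-y_j)$ is a jump of $c_n$ in $(x,x']$.

Let $\delta'$ be the size of that jump. Across its gap, $b$ rises by $R\delta'$. By monotone saving, each next-period consumption level rises by at most $R\delta'$, and the one for income $y_j$ rises by at most $R\delta'-\delta$. The bounds in Lemma 4(ii) also hold at $b_n(\xi-)$ by continuity, since this point is not a kink. Hence (4) and (5) give

$$-g\delta'\le2R\delta'-p_j\delta/2.$$

Since $g<R$, we obtain $\delta'\ge\rho\delta$. The theorem follows with $C_1=D\lambda^{n_1}$ and $C_2=\delta_0$. ∎

**Proof of Theorem 4.** We first approximate the maps $\psi_n$, which is enough for part (ii). For part (i) we then build a binary tree of jumps and bound the losses from merging.

*Approximation.* If $b+y_1>m$, Lemma 1(iii) gives

$$\frac{c_{n-1}(b+y_2)}{c_{n-1}(b+y_1)}\le Q:=\frac{1+D/m}{\kappa}.$$

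Put $g_-=g(1-p)^{1/\gamma}$ and $g_+=g(1+pQ^\gamma)^{1/\gamma}$, with $p$ so small that $1<g_-<g_+<R$. By (3), every maximizer satisfies $g_-c\le c_{n-1}(b+y_2)$. If $b>0$, it also satisfies $c_{n-1}(b+y_2)\le g_+c$.

Define $\kappa_n^\pm$ and $G_n^\pm$ with $g_\pm$ in place of $g$, and put $\bar h_n=y_2\sum_{t=1}^{n-1}R^{-t}$. Then

$$\min\{x,\kappa_n^+(x+\bar h_n)\}\le c_n(x)\le\kappa_n^-(x+\bar h_n).$$

Both bounds follow by induction from the two preceding inequalities and the identity $b+y_2+\bar h_{n-1}=R(x+\bar h_n-c)$. For the lower bound we also use $\kappa_{n-1}^+(z+\bar h_{n-1})\le z$ for $z\ge y_2$, which holds because $g_+>1$.

It follows that $\psi_n(k)$ lies between the two numbers $(k+R\kappa_n^\pm\bar h_n)/G_n^\pm$. Hence, for every $\zeta>0$, there are $p_0>0$ and $n_0$ such that

$$\Big|\psi_n(k)-\frac{k+H}g\Big|\le\zeta(1+k)\qquad(k>0,\ n\ge n_0,\ p\le p_0).\tag{A.5}$$

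The type-$j$ child of $z$ is thus close to $f_j(z)=(z-y_j+H)/g$. The map $f_1$ is a contraction with fixed point $x^*$. Below we take $\zeta$ small, $p\le p_0$ and $n\ge n_0$.

*Part (ii).* Choose $\bar z$ with $\max\{x^*,m\}<\bar z<x^\circ$. By Lemma 2, $Z_n=\psi_n(\max\{Z_{n-1},m\}-y_1)$. By (A.5), the map $z\mapsto\psi_n(z-y_1)$ is bounded above by a fixed increasing affine contraction whose fixed point is below $\bar z$. Hence $Z_n<\bar z$ for large $n$.

If $gm\le H$, then $\bar z<y_2$, so eventually there are no type-2 children. If $gm>H$, then $f_2(\bar z)<m$, so eventually all type-2 children lie below $m$. In both cases the number $N_n'$ of jumps above $m$ eventually satisfies $N_n'\le N_{n-1}'+1$. Since $N_n\le2N_{n-1}'+1$, part (ii) follows.

*Two return maps.* Now let $x^\circ<x^*$. Equivalently, $x^*>y_2$ and $f_2(x^*)>m$. The construction that follows is analogous to that for a snap-back repeller (Marotto, 1978).

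Choose a compact interval $I\subset(y_2,\infty)$, centered at $x^*$ and of length less than $D$, with $f_2(I)\subset(m,\infty)$. Then $f_1(I)$ and $f_2(I)$ are disjoint. Choose $q$ so that $f_1^{q-1}(f_2(I))$ and $f_1^q(m)$ lie in the interior of $I$.

A *block* takes a child of either type and then takes type-1 children $q-1$ times. Under the maps $f_j$, the two blocks send $I$ to disjoint intervals in its interior. Let $2s$ be the distance between them.

By (A.5), the true blocks send $I$ to subsets of $I$ at distance at least $s$, and all intermediate points exceed $m$. They therefore send jumps to jumps. Likewise, $q$ type-1 steps send $m$ into $I$, so $c_n$ has a jump in $I$ for all large $n$.

Put $L=4R$, and define $\tau\in(0,1)$ by $L^{q\tau}=3/2$. None of $I$, $q$, $s$, $\tau$ depends on $p$.

*The gaps are small.* For $\xi\in\mathcal D_n$, let $\iota_n(\xi)=u'(c_n(\xi))-u'(c_n(\xi-))$. By the first-order conditions at the two ends of the gap, $\iota_n(\xi)$ is at most $R$ times the increase in $W_n'$ across it. Since $W_n'$ increases only at kinks,

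$$\iota_n(\xi)\le\beta R\Big[\sum_{(z,j)}p_j\,\iota_{n-1}(z)+p\,u'(\kappa m)\,\mathbf 1\{\xi=\psi_n(m-y_1)\}\Big].\tag{A.6}$$

The sum is over the jumps $z>m$ of $c_{n-1}$ and the types $j$ for which $\xi$ is the type-$j$ child of $z$.

Because $0<H<y_2$, estimate (A.5) gives constants $\vartheta<1$ and $C_0$, independent of $p$, with three properties. A type-2 child of $z$ is at most $\vartheta z$. A type-1 child of $z\ge m$ is at most $C_0z$. Every jump is at least $H/(2g)$.

Choose $\sigma\ge1+\gamma$ with $(\beta R)^\tau\vartheta^\sigma\le1/4$, and set $S_n=\sum_{\xi\in\mathcal D_n}\iota_n(\xi)^\tau\xi^\sigma$. By (A.6) and the subadditivity of $t\mapsto t^\tau$,

$$S_n\le\big(\tfrac14+O(p^\tau)\big)S_{n-1}+O(p^\tau).$$

Hence $\limsup_nS_n=O(p^\tau)$ for small $p$. Since $|u''(c)|\ge\gamma\xi^{-1-\gamma}$ for $c\le\xi$, the gap at $\xi$ has length at most $R\,\iota_n(\xi)\xi^{1+\gamma}/\gamma$. As the jumps are bounded away from zero,

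$$\limsup_n\sum_{\xi\in\mathcal D_n}\big(b_n(\xi)-b_n(\xi-)\big)^\tau=O(p^\tau).\tag{A.7}$$

*Enlarging the gaps.* Let $\Gamma_n$ be the union of the gaps. Between jumps, $b_n$ is $R$-Lipschitz by Lemma 2. Therefore

$$\psi_n(k')-\psi_n(k)\ge|[k,k']\setminus\Gamma_n|/R\qquad(0<k<k'),$$

where $|\cdot|$ denotes length.

Let $\Gamma_n^*$ be the set of $k\in\mathbb R$ for which $\Gamma_n$ covers more than half of some interval $[k,k']$. It is bounded and open, and it contains $\Gamma_n$.

Riesz's rising sun lemma states that, for continuous $\phi$, each bounded component $(a,b)$ of $\{k:\phi(k')>\phi(k)\text{ for some }k'>k\}$ satisfies $\phi(a)=\phi(b)$ (Stein and Shakarchi, 2005, Chapter 3). Apply it to $\phi(k)=|\Gamma_n\cap(-\infty,k]|-k/2$. Each component $U$ of $\Gamma_n^*$ then has twice the total length of the gaps it contains. By (A.7) and subadditivity, for every sufficiently small $p$ and all large $n$,

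$$\sum_U|U|^\tau\le\frac{s^\tau}{6q}.\tag{A.8}$$

If $k\notin\Gamma_n^*$, then $\psi_n(k')-\psi_n(k)\ge(k'-k)/(2R)$. If $k$ lies in a component $U$, we can apply this at the right endpoint of $U$. In either case,

$$\psi_n(k')-\psi_n(k)\ge(k'-k)/L,\tag{A.9}$$

unless $k$ lies in a component longer than $(k'-k)/2$.

*Separation.* Start from a jump of $c_{n_1}$ in $I$, with $n_1$ large. A *word* is a finite sequence of blocks applied to this jump. Number its individual steps $i=0,1,\dots$, so that step $i$ applies $\psi_{n_1+i+1}$ to a kink. Discard the word at step $i$ if that kink lies in a component $U$ of $\Gamma^*_{n_1+i+1}$ with $|U|>sL^{-i}/2$.

Suppose two words differ in one block and then take $\ell$ identical steps without being discarded. Their positions are then at least $sL^{-\ell}$ apart. For $\ell=0$ this holds by the choice of $s$. The induction step follows from (A.9), because the number $i$ of the next step is at least $\ell$. In particular, distinct surviving words of equal length end at distinct jumps in $I$.

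*Counting.* We use an inductive counting argument of the kind in Rosenfeld (2020). Let $E_\nu$ be the number of surviving words with $\nu$ blocks, so $E_0=1$. We prove that $E_{\nu+1}\ge\frac32E_\nu$, assuming this for all smaller indices.

The surviving words have $2E_\nu$ extensions by one block. Consider those that end in a given block and are first discarded at a given step $i$, in a given component $U$. Let $r$ be the largest integer with $sL^{-qr}\ge|U|$. We have $r\ge0$ by (A.8). We have $r\le\nu$ because $|U|>sL^{-i}/2$ and $i<q(\nu+1)$.

Any two of these extensions agree in blocks $\nu-r+1,\dots,\nu$. Otherwise, fewer than $qr$ identical steps would separate their last differing block from step $i$, and their kinks would be more than $|U|$ apart. These extensions are thus determined by their first $\nu-r$ blocks, and their number is at most

$$E_{\nu-r}\le(2/3)^rE_\nu\le\tfrac32(|U|/s)^\tau E_\nu.$$

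Sum over the two final blocks, the $q$ steps and all components. By (A.8), at most $E_\nu/2$ extensions are discarded, which proves the claim.

So $c_{n_1+q\nu}$ has at least $(3/2)^\nu$ jumps in $I$. Using $q$ consecutive values of $n_1$ covers every large horizon. This proves (i) with $\lambda=(3/2)^{1/q}$. ∎

## Appendix B A complete binary policy tree

Take logarithmic utility, $R=10$, $\beta=0.01$ and $m=2$. Income equals $1$ or $3$ with equal probability. Then $g=0.1$, $\kappa=0.99$ and $J_0=1$. The values are chosen to keep the arithmetic short.

We prove the following by induction.

(a) For $0<x<x'$, $c_n(x')-c_n(x)\ge0.9(x'-x)-1$. Equivalently, $b_n(x')-b_n(x)\le x'-x+10$.

(b) The policy $c_n$ has $2^{n-1}-1$ jumps. They exceed $19$ and are at least $4$ apart.

Both hold at $n=1$. Assume them at $n-1$. Then $\mathcal K_n$ consists of the point $1$ and $2N_{n-1}$ further points, which exceed $16$ and are at least $2$ apart.

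Let $\xi_0=\psi_n(1)$. Let $b^-<1<b^+$ be the ends of its gap, with consumption levels $c^->c^+$. At $b^-$, inequality (3) gives $1/c^-\ge0.05/4$, so $c^+<80$. At $b^+$, equation (4) and Lemma 1(iii) give $0.1c^+\ge0.99(b^++1)$. Hence $b^+<8$ and $\xi_0>c^+>19$.

Next, let $1<b\le b'$ be maximizers at $x\le x'$, with consumption levels $c$ and $c'$. We claim that

$$x'-x\ge9(b'-b)-10.\tag{B.1}$$

This is immediate if the right side is negative. Otherwise (4), (6) and (a) give $0.1(c'-c)\ge0.9(b'-b)-1$, and $x'-x\ge c'-c$.

Every kink $k>16$ has $\psi_n(k)>\xi_0$, so its gap lies above $b^+$. For kinks $16<k<k'$, apply (B.1) to the lower end of the gap containing $k$ and the upper end of the gap containing $k'$. This gives $\psi_n(k')-\psi_n(k)\ge8$. Applying (B.1) with $b=b^+$ gives $\psi_n(k)-\xi_0\ge62$. No two kinks merge, so $N_n=2N_{n-1}+1$ and (b) holds.

Finally, $b_n<8$ on $(0,\xi_0]$, and (B.1) applies from $\xi_0$ onward. Hence

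$$b_n(x')-b_n(x)\le8+\frac{x'-x+10}9\le x'-x+10,$$

which is (a). ∎
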